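# The Limits of Late Fusion for Semiparametric Inference with Learned Nuisance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion lets $K$ sites with $n$ records each estimate a semiparametric parameter without exchanging records. Kernel estimates of similar nuisance functions can be fused in this way, and it has been asked whether machine-learning estimates can be too. We answer this question for partial linear models whose nuisance functions depend smoothly on a few of $M$ candidate features. We determine, up to logarithmic factors, the minimax risk for the coefficient and for the nuisance functions, over all interactive protocols that keep each record differentially private. Both risks are governed by an effective number of sites, $\min\{K,1+nK/M\}$. When $M\ge nK$, the sites together can remove only the confounding that one site can detect alone. The error for the coefficient then stops decreasing at the squared single-site testing radius, and identical nuisance functions are no more useful than unrelated ones. With pooled records, the same level of privacy permits the rate $(nK)^{-1/2}$. We also give reductions in both directions between late fusion and single-site detection for general classes of link functions.

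## 1 Introduction

Hospitals that study the same treatment often cannot share patient records. In late fusion, each site analyzes its own data and a server combines the released summaries. The aim is the accuracy of an analysis of all $N=nK$ records. For semiparametric models the obstacle is bias. A double machine-learning estimator [10] has a bias of the order of the squared nuisance error, and averaging over sites does not reduce it.

Bhattacharya, Chen and Liang [4] identify this obstacle, building on the parametric theory in [11]; see [9] for clustered tasks. Their remedy is to fuse the nuisance estimates as well, and they show that this works for kernel regression. Kernel methods, however, are useful only in low dimension. Machine-learning methods escape the curse of dimensionality by discovering structure, such as the relevant variables or directions [20]. The authors of [4] leave open whether similar nuisance functions can be exploited by such methods.

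This question needs a definition of what a site may release, since one real number can encode a data set. The purpose of late fusion in [4] is privacy, although no formal notion is imposed there. We require that the full transcript be differentially private with respect to each record. We place no limit on the length of the messages, the number of rounds or the computation.

The closest results come from federated privacy. Cai, Chakraborty and Vuursteen find the rates for nonparametric regression [7] and for one-shot goodness-of-fit testing [8], with no structure to be discovered. Selection is known to be hard when each party has a single record [16, 22]; see also [2]. Zhang, Nakada and Zhang [23] and Li et al. [17] study the cost of dimension for sparse vectors when each site has many records. For a single coordinate of such a vector, detection and estimation have the same threshold. For a function they differ polynomially, and we show that detection is the one that limits late fusion.

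**Summary of our contributions.**

1. We find the minimax risks for the parameter of interest and the nuisance functions, up to logarithmic factors, across all polynomial regimes of $n$, $K$ and $M$ (Theorem 3.1).
2. We show that nuisance similarity does not improve the rate for the parameter of interest when $M\ge N$ (Theorem 3.2). For single-index nuisances, about $\log_2N$ covariates suffice to reach this regime.
3. For a general class of link functions, every single-site test yields a late fusion estimator, and second-moment lower bounds for single-site testing yield lower bounds for late fusion (Theorem 3.3).
4. We prove an information inequality for fully interactive protocols (Proposition A.1), which gives these lower bounds. A companion bound replaces privacy by limited communication (Proposition 3.1).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary material that follows the references.

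## 2 Methods

### 2.1 General framework

Site $k\in[K]$ holds records $Z_{k,i}=(X_{k,i},T_{k,i},Y_{k,i})$, $i\in[n]$. All records are independent and, except in Theorem 3.2, identically distributed. We assume $|T|,|Y|\le1$ and

$$\mathbb E[Y\mid T,X]=\theta T+f(X),\qquad \mathbb E\operatorname{Var}(T\mid X)\ge c_0, \tag{2.1}$$

for a fixed $c_0\in(0,1/2]$. The nuisance functions are $\mu(X)=\mathbb E[Y\mid X]$ and $g(X)=\mathbb E[T\mid X]$. For a response $R\in\{T,Y\}$ put $J_R=\mathbb E[(T-g(X))R]$. Then $\theta=J_Y/J_T$, $J_T\ge c_0$ and $|\theta|\le c_0^{-1/2}$.

The law of $X$ is known, and $\|\cdot\|$ denotes the $L^2$ norm. We are given $M$ candidate features $U_v=U_v(X)$ with values in the torus $\mathbb T^d$. Each is uniformly distributed, and they are pairwise independent. Let $\mathcal H$ be the set of mean-zero functions in the unit ball of the Hölder space $C^\gamma(\mathbb T^d)$. Both $\mu$ and $g$ belong to

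$$\mathcal F=\Big\{a+\sum_{v\in S}h_v(U_v):\ |a|\le1,\ S\subset[M],\ |S|\le s,\ h_v\in\mathcal H\Big\}.$$

We set $h_v=0$ for $v\notin S$, and call such features null.

**Example 2.1 (Sparse additive models).** Let $X$ be uniform on $[0,1]^p$ and let $U_v$ be its $v$-th coordinate. Then $d=1$ and $M=p$. Disjoint groups of coordinates give $d>1$.

**Example 2.2 (Single-index and projection pursuit models).** For the same $X$, let $U_v=v^\top X \bmod 1$, where $v$ ranges over nonzero, pairwise non-parallel integer vectors. These features are uniform and pairwise independent, because $\mathbb E\exp\{2\pi i(av+bw)^\top X\}=0$ for integers $(a,b)\ne(0,0)$. The nonzero vectors in $\{0,1\}^p$ give $M=2^p-1$.

In a *protocol*, the sites and the server take turns publishing messages. A site's message may depend on its own records, on private and public randomness, and on all earlier messages. Formally, the transcript $O$, which includes the public randomness, has a density of the form

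$$q(o\mid z_1,\dots,z_K)=\prod_{k=1}^Kq_k(o,z_k) \tag{2.2}$$

with respect to a $\sigma$-finite measure, where $z_k$ is the data of site $k$. A *late fusion protocol* is a protocol that is $(\alpha,\delta)$-differentially private:

$$\mathbb P(O\in E\mid z)\le e^\alpha\,\mathbb P(O\in E\mid z')+\delta$$

for every event $E$ and all data sets $z,z'$ that differ in one record. The minimax risks are

$$\mathcal R_\theta=\inf\sup\mathbb E|\hat\theta-\theta|,\qquad \mathcal R_\eta=\inf\sup\mathbb E\big(\|\hat\mu-\mu\|^2+\|\hat g-g\|^2\big).$$

The infima are over late fusion protocols and estimators computed from $O$. The suprema are over the model above.

### 2.2 Late fusion with feature screening

Write $\sigma=\gamma/d$ and $L=\log(NM/\delta)$. Define the effective number of sites

$$\kappa=\min\{K,\ 1+N/M\}$$

and the quantities

$$\begin{aligned}
m_*&=\max\{(n^2\kappa)^{\frac1{4\sigma+1}},\ (n\kappa)^{\frac1{2\sigma+1}}\}, & r&=m_*^{-\sigma},\\
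m_0&=\min\{N^{\frac1{2\sigma+1}},\ (Nn)^{\frac1{2\sigma+2}}\}, & r_0&=m_0^{-\sigma},\\
m_1&=\max\{N^{\frac1{4\sigma}},\ (Nn)^{\frac1{4\sigma+1}}\}.
\end{aligned}\tag{2.3}$$

Positive constants $c,C$ depend only on $(\gamma,d,s,c_0,\alpha)$ and may change from line to line.

Let $\phi_1,\phi_2,\dots$ be sufficiently regular periodized Daubechies wavelets, ordered by level. They form an orthonormal basis of the mean-zero functions on $\mathbb T^d$. We use two standard properties [13, Chapter 4]:

$$\sup_u\sum_{j\le m}|\phi_j(u)|\le C\sqrt m,\qquad |\langle h,\phi_j\rangle|\le Cj^{-\sigma-1/2}\quad(h\in\mathcal H). \tag{2.4}$$

The sensitivity of a statistic is its largest change when one record is replaced. We use two standard mechanisms [12, Chapter 3 and Appendix A], each at privacy level $(\alpha/8,\delta/8)$.

- A *noisy release* of a vector with Euclidean sensitivity $\zeta$ adds independent $N(0,CL\zeta^2)$ noise to its coordinates.
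- A *private selection*, for scores that each have sensitivity $\zeta$, runs the exponential mechanism $s$ times without replacement. With probability at least $1-e^{-2L}$, every pick has a score within $CL\zeta$ of the best remaining score.

Each site forms four folds of $\lfloor n/4\rfloor$ records. For a response $R$, let $\hat c^{\,k,a}_{vj}$ be the average of $R\phi_j(U_v)$ over fold $a$ of site $k$. If $M\le N$, assign $\min\{n,M\}$ features to each site cyclically. Every feature is then assigned to at least $\lfloor\min\{K,N/M\}\rfloor\ge\kappa/4$ sites.

**Algorithm 1.** Steps i and ii are carried out for both $R=T$ and $R=Y$. If $M\le s$, skip Step i and keep all features.

**i. Screening.** Put $m=\lceil m_*\rceil$.

*Case I: $\kappa\le2n^{1/(2\sigma)}$.* Site 1 privately selects $s$ features using the scores $\max_{j\le m}|\hat c^{\,1,1}_{vj}|$. Let $[\cdot]$ denote clipping to $[-\tau,\tau]$, where $\tau=CL/\sqrt n$, and define

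$$S_v^k=\sum_{j\le m}[\hat c^{\,k,1}_{vj}]\,[\hat c^{\,k,2}_{vj}].$$

If $M>N$, site 1 privately selects another $s$ features using $S^1_v$. If $M\le N$, each site makes a noisy release of $S^k_v$ for its assigned features. The server averages the releases for each feature and keeps the $s$ features with the largest averages.

*Case II: $\kappa>2n^{1/(2\sigma)}$, so that $M<N$.* The server publishes $\psi_i=m^{-1/2}\sum_{j\le m}\xi_{ij}\phi_j$ for $i\le CL$, with independent uniform signs $\xi_{ij}$. Each site makes a noisy release of the fold-1 averages of $R\psi_i(U_v)$, for all $i$ and its assigned $v$. The server averages over sites, scores $v$ by the largest absolute average over $i$, and keeps the $s$ highest-scoring features.

Let $\hat S$ contain all features kept for either response, so $|\hat S|\le4s$.

**ii. Nuisance fusion.** Put $w_j=j\log^2(j+1)$. Each site makes a noisy release of its fold-3 average of $R$ together with

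$$\big(\hat c^{\,k,3}_{vj}/\sqrt{w_j}:\ v\in\hat S,\ j\le\lceil\max\{m_0,m_1\}\rceil\big).$$

The server averages and multiplies back by $\sqrt{w_j}$. Let $\hat\mu,\hat g$ be the resulting series estimates truncated at $\lceil m_0\rceil$. Let $\tilde g$ be the estimate of $g$ truncated at $\lceil m_1\rceil$.

**iii. Parameter fusion.** For $R\in\{T,Y\}$, each site makes a noisy release of its fold-4 average of $(T-\tilde g(X))R$. The server averages these to obtain $\hat J_R$ and returns $\hat\theta=\hat J_Y/\max\{\hat J_T,c_0\}$.

**Remark 2.1 (Sources of the ingredients).** Local quadratic statistics and shared random projections are the two known strategies in distributed signal detection [8, 21]. Steps ii and iii follow the interactive estimator of a quadratic functional in [6].

## 3 Theoretical results

### 3.1 Main results

**Assumption 3.1.** We have $\sigma>1/2$, $0<\delta\le(10N)^{-2}$ and $n\ge L^2$.

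The first condition is the usual one under which a nuisance function with known structure can be estimated faster than $N^{-1/4}$. The last holds for large $n$ whenever $K$, $M$ and $1/\delta$ are polynomial in $n$.

**Theorem 3.1.** *Under Assumption 3.1,*

$$c\Big(\frac1{\sqrt N}+\frac{r^2}{\log^2N}\Big)\le\mathcal R_\theta\le C\Big(\frac1{\sqrt N}+L^3r^2\Big),$$

$$\frac{c\,(r_0^2+r^2)}{\log^2N}\le\mathcal R_\eta\le CL^3(r_0^2+r^2).$$

*Algorithm 1 is a late fusion protocol and attains both upper bounds.*

We ignore logarithmic factors in the following discussion. The term $r_0^2$ is the federated regression rate for a known feature, found in [7] for $d=1$. The term $r^2$ is the cost of discovering the features. For $M\le n$ it is dominated by the other terms. For $M\ge n$ it has three regimes:

| Number of candidate features | Order of $r^2$ |
|---|---|
| $M\le Nn^{-1/(2\sigma)}$ | $(nN/M)^{-2\sigma/(2\sigma+1)}$ |
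| $Nn^{-1/(2\sigma)}\le M\le N$ | $(n^2N/M)^{-2\sigma/(4\sigma+1)}$ |
| $M\ge N$ | $n^{-4\sigma/(4\sigma+1)}$ |

The last entry is the squared minimax radius for detecting a Hölder signal from $n$ observations [14]. It does not involve $K$. In that regime,

$$\mathcal R_\theta\approx N^{-1/2}+n^{-\frac{4\sigma}{4\sigma+1}},\qquad \mathcal R_\eta\approx N^{-\frac{2\sigma}{2\sigma+1}}+n^{-\frac{4\sigma}{4\sigma+1}}.$$

The question in [4] therefore has a two-sided answer. Fusion improves the nuisance error from the single-site estimation rate to the single-site detection rate, and no protocol goes further. For twice differentiable single-index nuisances, the squared error falls from $n^{-4/5}$ to $n^{-8/9}$. The rate $N^{-1/2}$ for $\theta$ is attainable only up to $K\approx n^{7/9}$.

Privacy alone does not cause this loss. Applying Theorem 3.1 to one site holding all $N$ records gives the rate $N^{-1/2}$ at the same privacy level.

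Next, let $\mathcal R_\theta^{\rm free}$ be the minimax risk when the sites share $\theta$ but have otherwise unrelated laws in the model. Their relevant features and link functions may all differ.

**Theorem 3.2.** *Under Assumption 3.1, if $M\ge N$, then*

$$c\Big(\frac1{\sqrt N}+\frac{n^{-\frac{4\sigma}{4\sigma+1}}}{\log^2N}\Big)\le\mathcal R_\theta\le\mathcal R^{\rm free}_\theta\le C\Big(\frac1{\sqrt N}+L^3n^{-\frac{4\sigma}{4\sigma+1}}\Big).$$

Every degree of nuisance relatedness in the sense of [4] lies between the identical and the unrelated models. All of them therefore have the same rate for a common $\theta$.

The connection with detection is not special to Hölder balls. Let $\mathcal G$ be any class of mean-zero functions on $\mathbb T^d$ that is closed under multiplication by numbers in $[0,1]$. In the *detection problem* one observes pairs $(U,R)$, with $U$ uniform, $R\in\{-1,1\}$ and $\mathbb E[R\mid U]=h(U)$. The hypothesis $h=0$ is tested against $h\in\mathcal G$, $\|h\|\ge\rho$.

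**Theorem 3.3.** *Replace $\mathcal F$ by $\{h(U_v):h\in\mathcal G,\ v\in[M]\}$.*

*(i) Suppose that Assumption 3.1 holds, that $\mathcal G\subset\mathcal H$, and that some test based on $n_0$ pairs has both error probabilities at most $1/4$. If $n\ge CLn_0$, then*

$$\mathcal R_\theta\le C(N^{-1/2}+\rho^2),\qquad\mathcal R_\eta\le C(L^3r_0^2+\rho^2).$$

*(ii) Let $\pi$ be a finitely supported prior on functions $h\in\mathcal G$ with $\|h\|=\rho$, $\|h\|_\infty\le1/8$ and $\int h^4\le1/n$. Put $A_0=\mathbb E\exp(2n\langle h,h'\rangle)$ for independent $h,h'\sim\pi$. For any $\alpha\geq 0$, if $\delta\le(10N)^{-2}$ and $M\ge100A_0e^\alpha N^4$, then*

$$\min\{\mathcal R_\theta,\mathcal R_\eta\}\ge\rho^2/8.$$

Part (i) treats the test as a black box. In part (ii), $A_0$ is the usual second-moment quantity used to prove that $n$ observations cannot detect a signal [14]. That part needs no smoothness. It also allows $\alpha$ to be as large as $\log M-\log(100A_0N^4)$, so even very weak privacy produces the obstruction.

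The obstruction also appears without privacy, if the messages are short.

**Proposition 3.1.** *Suppose that $\sigma>1/2$, $N\ge10$ and the features are mutually independent. Consider protocols, private or not, that publish at most $cM$ bits in total apart from public randomness. Both minimax risks over $\mathcal F$ are at least $c\,n^{-4\sigma/(4\sigma+1)}/\log^2N$.*

### 3.2 Example: single-index nuisances in fixed dimension

The lower bound also applies to the ordinary single-index class, and hence to every class of compositions that contains it.

**Corollary 3.1.** *Let $X$ be uniform on $[0,1]^p$, with $p\ge2$ fixed. Replace $\mathcal F$ by $\{u(a^\top x):|a|=1,\ \|u\|_{C^\gamma(\mathbb R)}\le1\}$, where $\gamma>1/2$. If $N\ge10$ and $\delta\le(10N)^{-2}$, then*

$$\mathcal R_\theta\ge c\,N^{-\frac{2\gamma}{p-1}}\,n^{-\frac{4\gamma}{4\gamma+1}}/\log^2N,$$

*where $c$ may also depend on $p$.*

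If $p>4\gamma+1$, the rate $N^{-1/2}$ is thus unattainable once $K$ is a sufficiently large power of $n$. Late fusion brings back the dependence on the ambient dimension that the single-index assumption removes for pooled data.

## 4 Discussion

When the candidate features outnumber the records, late fusion can exploit a feature only if one site can find it. With fewer candidates, the search can be divided among the sites, and Theorem 3.1 gives the resulting gain.

The lower bounds hold for identical tasks and a known covariate law. They therefore also hold in larger models with unknown designs, task-specific parameters or outlier tasks. The matching upper bounds use the known design, pairwise independent features, known smoothness and a fixed sparsity level. They also search through all $M$ features. We have not determined the logarithmic factors, the rates for $\sigma\le1/2$, or the rates as $\alpha\to0$. Protocols with a trusted aggregator or secret channels between sites fall outside (2.2). The comparison with one pooled site shows that such infrastructure can improve the rate polynomially.

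# Supplementary material

## A An information inequality for interactive protocols

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This divergence is jointly convex and satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$. Let $Q_P$ be the law of the transcript when all records have law $P$.

The first lemma is due to Jayram [15] and was applied to estimation in [5]. We include its short proof.

**Lemma A.1.** *Fix record laws $P,P'$. Let $Q^S$ be the transcript law when the sites in $S$ sample from $P'$ and the others from $P$. Every protocol satisfies*

$$H^2(Q^{[K]},Q^\varnothing)\le4\sum_kH^2(Q^{\{k\}},Q^\varnothing).$$

*Proof.* Let $y_S$ be the square root of the density of $Q^S$, and put $D(S)=\|y_S-y_\varnothing\|^2$. For disjoint $S,S'$, (2.2) gives $y_Sy_{S'}=y_{S\cup S'}y_\varnothing$. Hence $D(S\cup S')=\|y_S-y_{S'}\|^2$. For $t$ disjoint sets, with $t$ even, it follows that

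$$\sum_{i<j}D(S_i\cup S_j)\le t\sum_iD(S_i).$$

A uniformly random perfect matching contains each pair with probability $1/(t-1)$. So the sets can be merged in pairs while multiplying $\sum_iD(S_i)$ by at most $t/(t-1)$. Start from the singletons, padded with empty sets to a power of two, and iterate. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

Now fix a record law $P$ and mutually orthogonal closed subspaces $V_1,\dots,V_M$ of $L^2(P)$. Let $\pi_v$ be a finitely supported prior on functions $\Delta\in V_v$ with $\mathbb E_P\Delta=0$, $|\Delta|\le1/2$ and $\|\Delta\|^2\le\beta$. Put $dP_\Delta=(1+\Delta)\,dP$. For records $z_1,\dots,z_i$, define

$$\Lambda_\Delta=\prod_{l\le i}(1+\Delta(z_l)),\qquad\bar\Lambda_v=\mathbb E_{\pi_v}\Lambda_\Delta,\qquad\Gamma_v=\mathbb E_{\pi_v}[\Lambda_\Delta\,\Delta\otimes\Delta].$$

Thus $\Gamma_v/\bar\Lambda_v$ is the posterior second-moment operator of $\Delta$.

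Trace bounds for a private channel acting on one record are standard [1, 3]. The next result shows that the other records of a site enter only through the operator norm of $\Gamma_v$.

**Proposition A.1.** *Suppose that $\mathbb E_P[\bar\Lambda_v\mathbf 1\{\|\Gamma_v\|_{\rm op}>\lambda\}]\le\epsilon$ for all $v$ and $0\le i<n$. Every late fusion protocol satisfies*

$$\frac1M\sum_v\mathbb E_{\pi_v}H^2(Q_{P_\Delta},Q_P)\le8Kn^2\Big(\frac{e^\alpha\lambda}M+\beta\epsilon+\delta\Big).$$

*Proof.* **One record.** Fix all records except one, and let $q(o\mid z)$ be the transcript density as a function of that record. Define

$$\bar q(o)=\int q(o\mid z)\,dP(z),\qquad q'=\min\{q,e^\alpha\bar q\},\qquad q''=q-q'.$$

Apply the privacy inequality to the event $\{o:q(o\mid z)>e^\alpha\bar q(o)\}$ and average over $z'\sim P$. This gives $\int q''(o\mid z)\,do\le\delta$ for every $z$.

Consider the nonnegative quadratic form on $L^2(P)$

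$$F(\Delta)=\int\frac{\big(\int q'(o\mid z)\Delta(z)\,dP(z)\big)^2}{\bar q(o)}\,do.$$

Cauchy–Schwarz gives $F(\Delta)\le\|\Delta\|^2$. Parseval's identity gives

$$\operatorname{tr}F=\iint\frac{(q')^2}{\bar q}\,dP\,do\le e^\alpha.$$

Also $(\int q''\Delta\,dP)^2/\bar q\le\int q''\,dP$. Using $H^2\le\chi^2$, we obtain

$$H^2\Big(\int q\,dP_\Delta,\int q\,dP\Big)\le2F(\Delta)+2\delta. \tag{A.1}$$

**One site.** Fix a site $k$. Let $G_i$ be the transcript law when its first $i$ records have law $P_\Delta$ and all other records have law $P$. The triangle inequality gives

$$H^2(G_n,G_0)\le n\sum_{i=0}^{n-1}H^2(G_{i+1},G_i).$$

Condition on all records except record $i+1$ of site $k$. Joint convexity and (A.1) give

$$H^2(G_{i+1},G_i)\le2\,\mathbb E_P[\Lambda_\Delta F(\Delta)]+2\delta.$$

Here the $N-1$ conditioning records have law $P$. The form $F$ depends on them, but not on $v$ or $\Delta$. If $\Pi_v$ is the projection onto $V_v$, then

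$$\mathbb E_{\pi_v}[\Lambda_\Delta F(\Delta)]=\operatorname{tr}(F\Gamma_v)\le\lambda\operatorname{tr}(F\Pi_v)+\beta\bar\Lambda_v\mathbf 1\{\|\Gamma_v\|_{\rm op}>\lambda\}.$$

Orthogonality implies $\sum_v\operatorname{tr}(F\Pi_v)\le e^\alpha$. The average of $H^2(G_n,G_0)$ over $v$ and $\pi_v$ is therefore at most $2n^2(e^\alpha\lambda/M+\beta\epsilon+\delta)$. Lemma A.1 completes the proof. ∎

## B Proofs of the lower bounds

Throughout, $\ell=\log N$. The condition on $\delta$ gives $8Kn^2\delta\le0.08$. Assumption 3.1 implies $N\ge10$.

### B.1 A hidden confounder

Under the reference law $P$, let $T$ and $Y$ be independent uniform signs, independent of $X$. Then $\theta=0$ and $\mu=g=0$.

Take a mean-zero $h$ with $\|h\|=\rho$ and $\|h\|_\infty\le1/8$. Under $P_{v,h}$, let $T$ and $Y$ be signs with

$$\mathbb E[T\mid X]=h(U_v),\qquad\mathbb E[Y\mid T,X]=-\rho^2T+h(U_v).$$

This law satisfies (2.1) with $\theta=-\rho^2$, $g=h(U_v)$ and $\mu=(1-\rho^2)h(U_v)$. Its density with respect to $P$ is $1+\Delta_{v,h}$, where

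$$\Delta_{v,h}=\{T+(1-\rho^2)Y\}\,h(U_v)+TY\{h(U_v)^2-\rho^2\}. \tag{B.1}$$

We have $|\Delta_{v,h}|\le1/2$ and $\|\Delta_{v,h}\|^2\le3\rho^2$.

Let $V_v$ consist of the functions of $(U_v,T,Y)$ with conditional mean zero given $(T,Y)$ under $P$. Then $\Delta_{v,h}\in V_v$, and pairwise independence makes these subspaces orthogonal.

Suppose that the bound in Proposition A.1 is at most $1/4$. For each protocol, some pair $(v,h)$ then has $\mathrm{TV}(Q_{P_{v,h}},Q_P)\le1/2$. Under these two laws, the losses for $\theta$ add up to at least $\rho^2$, and the squared losses for $g$ add up to at least $\rho^2/2$. Integrating against the minimum of the two transcript densities gives

$$\min\{\mathcal R_\theta,\mathcal R_\eta\}\ge\rho^2/8. \tag{B.2}$$

### B.2 Proof of Theorem 3.3(ii)

Use the prior $\pi$ for every $v$. By (B.1) and the fourth-moment condition,

$$\langle\Delta_{v,h},\Delta_{v,h'}\rangle\le\{1+(1-\rho^2)^2\}\langle h,h'\rangle+1/n.$$

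Every moment $\mathbb E\langle h,h'\rangle^j=\|\mathbb Eh^{\otimes j}\|^2$ is nonnegative. Hence $\mathbb Ee^{t\langle h,h'\rangle}$ is nondecreasing in $t\ge0$, and for $i\le n$,

$$\mathbb E_P\bar\Lambda_v^2=\mathbb E\big(1+\langle\Delta_{v,h},\Delta_{v,h'}\rangle\big)^i\le eA_0.$$

Take $\beta=3\rho^2\le3/64$. Since $\|\Gamma_v\|_{\rm op}\le\beta\bar\Lambda_v$, Proposition A.1 applies with $\lambda=\beta x$ and $\epsilon=eA_0/x$, for any $x>0$. Optimizing over $x$ gives the bound

$$16N^2\beta\sqrt{A_0e^{\alpha+1}/M}+0.08\le1/4.$$

Now apply (B.2). ∎

### B.3 A posterior bound for smooth links

The sharp dependence on $M$ needs a finer bound on $\Gamma_v$. We use randomly signed bumps, as in [14, 19].

Let $b$ be smooth and compactly supported in $(0,1)^d$, with $\int b^2=1$. Choose it to be odd under the reflection $u_1\mapsto1-u_1$. For an integer $m$ that is a $d$-th power, divide $\mathbb T^d$ into $m$ congruent cubes. Let $b_j$ be $b$ translated and rescaled to cube $j$, without changing its height. For $\omega\in\{-1,1\}^m$, put

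$$h_\omega=\rho\sum_j\omega_jb_j. \tag{B.3}$$

Then $\int h_\omega=0$, $\|h_\omega\|=\rho$, $\|h_\omega\|_\infty\le C\rho$ and $\|h_\omega\|_{C^\gamma}\le C\rho m^\sigma$. Let $\pi_v$ be the law of $\Delta_{v,h_\omega}$ for uniform $\omega$.

**Lemma B.1.** *Let $\sigma>1/2$ and $N\ge10$. Define $m_*$ and $r$ by (2.3) from any $\kappa\in[1,K]$. Let $m$ be the least $d$-th power with $m\ge m_*$. Suppose that $\rho^2\le c_1r^2/\ell^2$, with $c_1$ sufficiently small. Then $h_\omega\in\mathcal H$ and $\|h_\omega\|_\infty\le1/8$. For every $v$ and $i\le n$, there is an event $\Omega$ such that $\mathbb E_P[\bar\Lambda_v\mathbf 1_{\Omega^c}]\le3N^{-5}$ and, on $\Omega$,*

$$\bar\Lambda_v\le e^3,\qquad n\|\Gamma_v\|_{\rm op}\le Cc_1/\kappa.$$

*The constant $C$ does not depend on $c_1$.*

*Proof.* The claims about $h_\omega$ follow from $m\le2^dm_*$. The definitions also give $m\le2^dN$ and

$$\frac{nr^2}m\le\frac1\kappa,\qquad\frac{n^2r^4}m\le\frac1\kappa,\qquad nr^4\le1,\qquad mr^2\le2^d. \tag{B.4}$$

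**Factorization.** Write $h=h_{(1,\dots,1)}(U_v)$, and define

$$A=TY(h^2-\rho^2),\qquad B=\frac{\{T+(1-\rho^2)Y\}h}{1+A}.$$

Then $|A|\le C\rho^2$ and $|B|\le C\rho\le1/2$. Let $A_l,B_l$ be their values at record $l$, and let $j_l$ be the cube containing that record's $U_v$. The likelihood ratio of the record is $(1+A_l)(1+\omega_{j_l}B_l)$. Therefore

$$\bar\Lambda_v=G\prod_{l\le i}(1+A_l),\qquad G=\mathbb E_\omega\prod_{l\le i}(1+\omega_{j_l}B_l).$$

Under the posterior, the $\omega_j$ are independent, with means

$$t_j=\tanh\Big(\sum_{l:j_l=j}\operatorname{artanh}B_l\Big).$$

Reflecting $U_v$ within its cube preserves the $P$-law of $(U_v,T,Y)$. It fixes $A$ and reverses $B$. Conditionally on all $(j_l,A_l,|B_l|)$, the signs of the nonzero $B_l$ are thus independent and uniform. Put $W_j=\sum_{l:j_l=j}B_l^2$.

**Four events.** For small $c_1$, each of the following fails with $P$-probability at most $N^{-10}$.

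(a) By Bernstein's inequality, every cube contains at most $C(n/m+\ell)$ records. With (B.4), this implies

$$\sum_jW_j^2\le C\rho^4n(n/m+\ell)\le Cc_1^2/\ell^3.$$

(b) By Hoeffding's inequality, $\sum_lA_l\le1$, because $\mathbb E_PA=0$ and $n\rho^4\le c_1^2/\ell^4$.

(c) By Hoeffding's inequality for the signs, $t_j^2\le C\ell W_j$ for all $j$. Hence $\sum_jt_j^2\le C\ell n\rho^2$.

(d) If (a) holds, then $G\le e^2$.

To prove (d), view $G$ as a polynomial in the signs. Its coefficient $\hat G(S)$ is $\prod_{l\in S}|B_l|$ if $S$ meets every cube in an even number of records, and is zero otherwise. The Bonami–Beckner inequality [18, Chapter 9] states that $\|G\|_q^2\le\sum_S(q-1)^{|S|}\hat G(S)^2$ for $q\ge2$. With $q=10\ell$, it gives

$$\|G\|_q^2\le\prod_j\cosh(qW_j)\le\exp\Big(\frac{q^2}2\sum_jW_j^2\Big)\le e^2.$$

Markov's inequality bounds the conditional probability of $G>e^2$ by $e^{-q}=N^{-10}$.

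Let $\Omega$ be the intersection of the four events. On $\Omega$, we have $\bar\Lambda_v\le e^3$.

**The operator norm.** Write $\Delta_{v,h_\omega}=A+\sum_j\omega_jD_j$, where $D_j=\rho\{T+(1-\rho^2)Y\}b_j(U_v)$. The functions $A,D_1,\dots,D_m$ are orthogonal, and $\|D_j\|^2\le2\rho^2/m$. The posterior second-moment matrix of $\omega$ has norm at most $1+\sum_jt_j^2$. On $\Omega$, it follows that

$$n\|\Gamma_v\|_{\rm op}\le e^3n\Big\{2\|A\|^2+\frac{4\rho^2}m\Big(1+\sum_jt_j^2\Big)\Big\}\le C\Big(\frac{n\rho^2}m+\frac{\ell n^2\rho^4}m\Big)\le\frac{Cc_1}\kappa.$$

Here we used (B.4), including $\rho^4\le2^d\rho^2/m$.

**The exceptional event.** We have

$$\mathbb E_P\bar\Lambda_v^2\le e^{n\|A\|^2}\prod_j\cosh(n\|D_j\|^2)\le\exp(Cn\rho^4+2n^2\rho^4/m)\le2.$$

Cauchy–Schwarz gives $\mathbb E_P[\bar\Lambda_v\mathbf 1_{\Omega^c}]\le(8N^{-10})^{1/2}\le3N^{-5}$. ∎

### B.4 Lower bounds in Theorems 3.1 and 3.2

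**The term $N^{-1/2}$.** Compare $P$ with the law of density $1+\theta TY$, where $\theta=1/(2\sqrt N)$. Both have $\mu=g=0$. The squared Hellinger distance between the full samples is at most $N\theta^2=1/4$. Hence $\mathcal R_\theta\ge cN^{-1/2}$.

**The term $r_0^2$.** Use (B.3) with $m$ the least $d$-th power at least $m_0$, and $\rho^2=c_1r_0^2/\ell^2$. Let $P_\omega$ have density $1+Th_\omega(U_1)$ with respect to $P$. This law belongs to the model, with $\theta=0$, $\mu=0$ and $g=h_\omega(U_1)$.

Let $\omega^j$ be $\omega$ with its $j$-th sign reversed, and put $\Delta_j=dP_{\omega^j}/dP_\omega-1$. These functions have disjoint supports, so they are orthogonal in $L^2(P_\omega)$. They satisfy $|\Delta_j|\le C\rho$ and $\|\Delta_j\|^2\le C\rho^2/m$. We claim that

$$\frac1m\sum_jH^2(Q_{P_{\omega^j}},Q_{P_\omega})\le\frac14. \tag{B.5}$$

If $m_0=N^{1/(2\sigma+1)}$, every term is at most $CN\rho^2/m\le Cc_1$, even for the full sample.

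Otherwise $m_0^{2\sigma+2}=Nn$. Then $n\rho^2/m\le c_1/\ell^2$ and $\rho\le\sqrt{c_1}/\ell$. Bernstein's inequality for $\sum_l\Delta_j(z_l)$ gives $P_\omega(\Lambda_{\Delta_j}>e)\le N^{-10}$. Also $\mathbb E_{P_\omega}\Lambda_{\Delta_j}^2\le2$. Apply Proposition A.1 at $P_\omega$, with the $m$ lines spanned by the $\Delta_j$ and point-mass priors. We may take $\lambda=\beta=C\rho^2/m$ and $\epsilon=2N^{-5}$. Since $Nn\rho^2/m^2\le c_1$, the bound is at most $Cc_1+0.08$. This proves (B.5).

Assouad's argument, applied cube by cube, now bounds the average risk for $g$ from below by

$$\frac{\rho^2}m\sum_j\mathbb E_\omega\big\{1-\mathrm{TV}(Q_{P_{\omega^j}},Q_{P_\omega})\big\}\ge\frac{\rho^2}2.$$

**The term $r^2$.** If $M<n$, then $\kappa=K$ and $r^2\le N^{-2\sigma/(2\sigma+1)}\le\min\{r_0^2,N^{-1/2}\}$. The preceding bounds suffice.

If $M\ge n$, then $N/M\le\kappa$. Lemma B.1 allows $\lambda=Cc_1/(n\kappa)$, $\beta=3\rho^2$ and $\epsilon=3N^{-5}$ in Proposition A.1. The resulting bound is at most

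$$Cc_1\frac N{M\kappa}+Cc_1+0.08\le\frac14$$

for small $c_1$. Thus (B.2) holds for every $\rho^2\le c_1r^2/\ell^2$.

This proves the lower bounds in Theorem 3.1. When $M\ge N$ we have $\kappa\le2$, which gives the lower bound in Theorem 3.2. ∎

### B.5 Proofs of Proposition 3.1 and Corollary 3.1

*Proposition 3.1.* We use the direct-sum idea of [5], with the priors of Lemma B.1 for $\kappa=1$ and $\rho^2=c_1r^2/\ell^2$. Condition on the public randomness, and average over it at the end.

Let $\mathbf U_{kv}$ collect the $n$ values of $U_v$ at site $k$, and let $\mathbf R_k$ collect its pairs $(T,Y)$. Replacing $P$ by $P_{v,h}$ at this site changes neither the law of $\mathbf R_k$ nor the conditional law of $O$ given $(\mathbf U_{kv},\mathbf R_k)$. By joint convexity and Lemma B.1, the prior-averaged squared Hellinger distance caused by this replacement is at most

$$\mathbb E_P\Big[\bar\Lambda_v\,H^2\big(\mathcal L(O\mid\mathbf U_{kv},\mathbf R_k),\mathcal L(O\mid\mathbf R_k)\big)\Big]\le e^3I(O;\mathbf U_{kv}\mid\mathbf R_k)+6N^{-5}.$$

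Under $P$, all the $\mathbf U_{kv}$ and $\mathbf R_k$ are independent. Therefore

$$\sum_{k,v}I(O;\mathbf U_{kv}\mid\mathbf R_k)\le I\big(O;(\mathbf U_{kv})_{k,v}\mid(\mathbf R_k)_k\big)\le cM.$$

By Lemma A.1, the average distance when all sites change is at most $4e^3c+24N^{-4}\le1/4$. The argument for (B.2) completes the proof. ∎

*Corollary 3.1.* Put $D=\lceil N^{1/(p-1)}\rceil$. Use Example 2.2 with $v\in\{1\}\times\{1,\dots,D\}^{p-1}$, so that $M\ge N$ and $\kappa\le2$. We can write $h_\omega(v^\top x)=u(a^\top x)$, where $a=v/|v|$ and

$$\|u\|_{C^\gamma(\mathbb R)}\le CD^\gamma\|h_\omega\|_{C^\gamma}.$$

The alternatives in the last part of Section B.4 therefore belong to the single-index class when $\rho^2=cD^{-2\gamma}r^2/\ell^2$. That argument applies to this smaller value of $\rho$, and (B.2) gives the result. ∎

## C Proofs of the upper bounds

The arguments in this section use only $L\ge\log(NM/\delta)$ and $n\ge L^2$, so $L$ may be enlarged.

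Each site runs at most eight mechanisms. Changing one of its records affects the other sites only through published messages. Adaptive composition [12] shows that Algorithm 1 is $(\alpha,\delta)$-private.

Define the expected energy missed by screening,

$$\mathcal B=\mathbb E\sum_{v\notin\hat S}\big(\|h_v^\mu\|^2+\|h_v^g\|^2\big),$$

where $h_v^\mu$ and $h_v^g$ are the components of $\mu$ and $g$.

### C.1 Screening

**Lemma C.1.** $\mathcal B\le CL^3r^2$.

*Proof.* Fix a response $R$, whose regression function has components $h_v$. Pairwise independence gives

$$c_{vj}:=\mathbb E[R\phi_j(U_v)]=\langle h_v,\phi_j\rangle.$$

Put $\mathcal E_v=\sum_{j\le m}c_{vj}^2$. By (2.4), $\|h_v\|^2\le\mathcal E_v+Cr^2$. It suffices to show that every feature with $\mathcal E_v>CL^3r^2$ is kept, outside an event of probability $Ce^{-2L}$. That event contributes at most $C/N\le Cr^2$ to $\mathcal B$. The concentration bounds below hold simultaneously with this probability, since there are only polynomially many indices in $NM$.

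We repeatedly use the following selection rule. Suppose that null features have scores at most $x$, and that each of the $s$ picks is within $y$ of the best remaining score. Then every feature with score above $x+y$ is picked. Indeed, while it remains available, each pick is non-null, and there are at most $s$ non-null features.

**Case I.** Here $m\le Cn$ and $\sqrt{m/\kappa}/n\le Cr^2$. Bernstein's inequality and (2.4) give

$$|\hat c^{\,k,a}_{vj}-c_{vj}|\le C\big(\sqrt{L/n}+L\sqrt m/n\big)\le CL/\sqrt n.$$

The first scores have sensitivity $C\sqrt m/n\le C/\sqrt n$. By the selection rule, every feature with $\max_{j\le m}|c_{vj}|>C'L/\sqrt n$ is kept, for a suitable $C'$. Call the features that do not exceed this threshold quiet. For a sufficiently large constant in $\tau$, every quiet feature has $|c_{vj}|\le\tau$, and none of its empirical coefficients is clipped.

Fix a quiet $v$, and average $S^k_v$ over the sites that use it. There are at least $\kappa/4$ of them, also when $M>N$. Without clipping in fold 2, $S_v^k$ is the fold-2 average of

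$$R\sum_{j\le m}[\hat c^{\,k,1}_{vj}]\phi_j(U_v).$$

This variable is bounded by $C\tau\sqrt m$. Conditionally on the first folds, Hoeffding's inequality places the average over sites within

$$C\tau\sqrt{mL/(n\kappa)}$$

of the average of $\sum_j[\hat c^{\,k,1}_{vj}]c_{vj}$. In the absence of clipping, the latter is the fold-1 average of $R\sum_jc_{vj}\phi_j(U_v)$. This variable is also bounded by $C\tau\sqrt m$, and it has mean $\mathcal E_v$. A second application of Hoeffding's inequality gives the same bound for the remaining deviation.

By (2.4), each $S_v^k$ has sensitivity $C\tau\sqrt m/n$, for every data set. If $M\le N$, a site releases at most $n$ scores, with Euclidean sensitivity $C\tau\sqrt{m/n}$. The averaged Gaussian noise is then at most $C\tau L\sqrt{m/(n\kappa)}$. If $M>N$, the selection error is $CL\tau\sqrt m/n$, and $\kappa\le2$.

All these errors are at most $CL^2r^2$. Null features are quiet and have $\mathcal E_v=0$. The selection rule therefore keeps every quiet feature with $\mathcal E_v>CL^2r^2$.

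**Case II.** Here $m/(n\kappa)\le Cr^2$, and (2.4) gives $\|\psi_i\|_\infty\le C$. A site releases at most $CnL$ averages, with Euclidean sensitivity $C\sqrt{L/n}$. Hoeffding's inequality and Gaussian tail bounds place each server average within $CL^{3/2}/\sqrt{n\kappa}$ of $\langle h_v,\psi_i\rangle$.

Over the random signs, $\langle h_v,\psi_i\rangle$ has second moment $\mathcal E_v/m$ and fourth moment at most $3(\mathcal E_v/m)^2$. By the Paley–Zygmund inequality, its square is at least $\mathcal E_v/(2m)$ with probability at least $1/12$. This happens for some $i\le CL$ with probability at least $1-e^{-2L}$. The selection rule then keeps every feature with $\mathcal E_v>CL^3m/(n\kappa)$. ∎

### C.2 Fusion

**Lemma C.2.** *Let $\hat S$ be any set of at most $4s$ features chosen without using folds 3 and 4. Steps ii and iii satisfy*

$$\mathbb E\big(\|\hat\mu-\mu\|^2+\|\hat g-g\|^2\big)\le\mathcal B+CL^3r_0^2.$$

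*Moreover, $\hat J_R-J_R=\xi_R+b_R$, where*

$$\mathbb E\xi_R=0,\qquad\mathbb E\xi_R^2\le C/N,\qquad\mathbb E|b_R|\le\mathcal B+Cm_1^{-2\sigma}.$$

*Proof.* Condition on $\hat S$. The functions $1$ and $\phi_j(U_v)$ are orthonormal. Summing (2.4) over dyadic blocks gives $\sum_j\phi_j(u)^2/w_j\le C$. The vector in Step ii thus has sensitivity $C/n$. Each fused coefficient is unbiased, with variance at most

$$C\Big(\frac1N+\frac{Lw_j}{Nn}\Big).$$

Apart from the missed features, the nuisance error is at most

$$C\Big(m_0^{-2\sigma}+\frac{m_0}N+\frac{L^3m_0^2}{Nn}\Big)\le CL^3r_0^2.$$

This proves the first claim.

Let $\Pi$ be the projection onto the basis functions used in $\tilde g$. By (2.4), $\|\Pi g\|_\infty\le C$. Also $\|\tilde g-\Pi g\|_\infty$ is at most $C\sqrt{m_1}$ times the largest coefficient error. Bernstein's inequality and Gaussian tail bounds give

$$\mathbb E\|\tilde g-\Pi g\|_\infty^2\le C\Big(\frac{m_1\ell}N+\frac{m_1^2\ell^2}{N^2}+\frac{Lm_1^2\ell^3}{Nn}\Big)\le C. \tag{C.1}$$

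The first two terms are bounded because $m_1\le N^{2/3}$. For the third, if $m_1=N^{1/(4\sigma)}$, use $L\le n$ and $\sigma>1/2$. Otherwise use $m_1\le(Nn)^{1/3}$ and $L\le(Nn)^{1/4}$.

Let $\eta(X)=\mathbb E[R\mid X]$. Given $\tilde g$, the mean of $\hat J_R$ is $J_R+\langle g-\tilde g,\eta\rangle$. Thus $\hat J_R-J_R=\xi_R+b_R$, with

$$\xi_R=\big(\hat J_R-\mathbb E[\hat J_R\mid\tilde g]\big)+\langle\Pi g-\tilde g,\eta\rangle,\qquad b_R=\langle g-\Pi g,\eta-\Pi\eta\rangle.$$

Both terms of $\xi_R$ have mean zero. The statistic in Step iii has sensitivity $C(1+\|\tilde g\|_\infty)/n$. By (C.1) and $L\le n$, the first term has variance at most $C/N$.

The sampling part of the second term is, up to sign, a centered average of $T\,\Pi\eta(X)$. It has variance at most $C/N$. Its Gaussian part has variance at most

$$\frac{CL}{Nn}\Big(1+\sum_jw_jj^{-2\sigma-1}\Big)\le\frac CN,$$

because $\sigma>1/2$. Finally, $|b_R|\le\|g-\Pi g\|^2+\|\mu-\Pi\mu\|^2$, whose expectation is at most $\mathcal B+Cm_1^{-2\sigma}$. ∎

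### C.3 Completion of the proofs

*Theorem 3.1.* Since $J_T\ge c_0$ and $J_Y=\theta J_T$,

$$|\hat\theta-\theta|\le c_0^{-1}\big(|\hat J_Y-J_Y|+|\theta|\,|\hat J_T-J_T|\big). \tag{C.2}$$

Combine this with Lemmas C.1 and C.2, and use $m_1^{-2\sigma}\le N^{-1/2}$. ∎

*Theorem 3.2.* Let each site run Algorithm 1 alone, with $K=1$ and the original value of $L$. In this run, $r^2=n^{-4\sigma/(4\sigma+1)}$ and $m_1^{-2\sigma}\le r^2$. Lemmas C.1 and C.2 give

$$\hat J_{R,k}-J_{R,k}=\xi_{R,k}+b_{R,k},\qquad\mathbb E|b_{R,k}|\le CL^3n^{-4\sigma/(4\sigma+1)}.$$

The $\xi_{R,k}$ are independent across sites, with mean zero and variance at most $C/n$. The server averages the $\hat J_{R,k}$ and forms the same ratio as before. The averaged targets satisfy $J_Y=\theta J_T$ and $J_T\ge c_0$, so (C.2) gives the upper bound. The middle inequality holds by inclusion of the models. ∎

*Theorem 3.3(i).* Replace Step i as follows, for each response. Site 1 converts each $R$ into an independent random sign with conditional mean $R$. It forms $I=\lceil CL\rceil$ disjoint blocks of $n_0$ records from its first fold. The score of a feature $v$ is the number of blocks on which the given test rejects, using $U_v$ and these signs. Conditionally on the auxiliary randomness, each score has sensitivity one. The site privately selects one feature.

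By pairwise independence, a null feature produces exactly the null distribution of the detection problem. Hoeffding's inequality shows that, with probability at least $1-e^{-2L}$, all null scores are at most $3I/8$. With the same probability, the true feature has score at least $5I/8$ if its link has norm at least $\rho$. For large $C$, the gap exceeds the selection error. Hence $\mathcal B\le2\rho^2+C/N$. Lemma C.2 and (C.2) complete the proof. ∎
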